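# Unit Decommitment with Recommitment Is PLS-Complete on a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

Abstract–**The unit decommitment method of Tseng, Oren, Svoboda and Johnson improves a schedule one unit at a time and stops within as many iterations as there are units. We show that no polynomial bound survives once units may also be recommitted, even when the horizon is fixed. The results hold in two settings. The first has 91 hours, linear fuel costs and no startup costs. The second has a single hour and convex piecewise linear costs with a bounded, though very large, number of pieces. In both, finding a commitment that no change of one unit can improve is PLS-complete. For every $k$ and $n$ there is an instance with $O(kn^2)$ units, and a starting schedule, from which every method that improves at most $k$ units at a time needs at least $2^n$ iterations. Computing a final schedule reachable from a given start is PSPACE-hard. The instances use numbers with polynomially many digits, and every strict saving counts as an improvement.**

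Keywords: Power system scheduling, Unit commitment, Unit decommitment, Local search, Computational complexity.

## I Introduction

Unit commitment is strongly NP-hard [1], but the best schedule of one unit, with the other commitments held fixed, can be found by dynamic programming. Many practical methods therefore revise one unit, or a small group of units, until no further saving is found. Successive approximation [2] is an early example.

The decommitment methods of [7, 12, 13] use this idea in one direction only: a unit may lose on-line hours but never gain them. Tseng, Oren, Svoboda and Johnson [13] showed that no unit is then revised twice, whichever selection rule is used. They also discussed revising two units together, and asked how well improvement by single units can serve as a complete commitment algorithm. An evident weakness of their method is that an early shutdown cannot be undone. It is natural to allow recommitment and to ask what remains of the iteration bound.

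There is reason to expect that much remains. Finding a local optimum is known to be hard for problems such as maximum cut [10] and congestion games [4], but those proofs use an unbounded number of edges or resources to wire a circuit. Generators on one bus have no such wiring. Each is described by a few numbers, and they interact only through the hourly balance and reserve. In the similar problem of balancing jobs on identical machines, a schedule that no single job move improves is found in polynomial time [3]. Exponentially long runs are known there for exchanges of three or more jobs [9].

In this paper we prove that a fixed number of hours is nevertheless enough to simulate any polynomial local search problem. For the model of [13], 91 hours suffice. If fuel costs may be piecewise linear, one hour suffices. The exponential lower bound holds for every selection rule, including one that knows the optimum. It also holds for large groups of units. With $I$ units, of which $k$ may be revised together, it is $2^{\Omega(\sqrt{I/k})}$, which is superpolynomial even for $k=I^{0.99}$. We know of no earlier superpolynomial lower bound for local improvement in unit commitment.

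The proofs use two familiar devices: packing equations into the digits of one number, as in subset-sum reductions, and alternating between two copies of a solution, as in [6, 10]. The new step is to arrange the computation so that each unit needs only two such numbers. These become its minimum and maximum capacities, and the marginal price determines which one is read.

Section II gives the model. Section III states the rescheduling method and analyzes an auxiliary problem. Sections IV and V realize that problem over 91 hours and over one hour. Sections VI and VII discuss the results and conclude.

## II Problem formulation

We use the following notation.

$i$ : unit index ($i=1,\cdots,I$)

$t$ : hour index ($t=1,\cdots,T$)

$u_{it}$ : one if unit $i$ is on-line in hour $t$, zero otherwise

$p_{it}$ : output of unit $i$ when on-line, with $0\le p_i^{\min}\le p_{it}\le p_i^{\max}$

$t_i^{\rm on}$, $t_i^{\rm off}$ : minimum up and down times

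$C_i$ : hourly fuel cost of unit $i$

$D_t$, $R_t$ : demand and required spinning capacity

$|x|$ : number of ones in a zero-one vector $x$

The objective is $\sum_{t}\sum_i C_i(p_{it})u_{it}$ plus startup costs. The system constraints are

$$\sum_i p_{it}u_{it}=D_t,\qquad \sum_i p_i^{\max}u_{it}\ge R_t,\qquad t=1,\cdots,T. \tag{1}$$

A unit that starts stays on for at least $t_i^{\rm on}$ hours, or until the horizon ends, and likewise for shutdowns. The time each unit has spent on or off before hour 1 is given. Unit data do not depend on the hour, and all data are rational numbers written in binary.

### II.1 Model of cost function

In [13], $C_i(p)=a_{i0}+a_{i1}p+a_{i2}p^2$ with nonnegative coefficients. Section IV uses the *linear* case $a_{i2}=0$. Section V uses increasing convex piecewise linear costs. Startup costs are zero in both constructions.

### II.2 Economic dispatch

Let $edp(J,t)$ be the least fuel cost of meeting $D_t$ with on-line set $J$. The profit of unit $i$ at price $\lambda$ is

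$$\pi_i(\lambda)=\max\{\lambda p-C_i(p):p_i^{\min}\le p\le p_i^{\max}\}.$$

It is convex and nondecreasing, and its slope is the unit's best output at that price. By convex duality, whenever the dispatch is feasible,

$$edp(J,t)=\max_\lambda\Big[\lambda D_t-\sum_{i\in J}\pi_i(\lambda)\Big]. \tag{2}$$

The cost of a commitment always means its cost after economic dispatch.

### II.3 Complexity of local search

The class PLS [5] consists of the local search problems in which a starting solution, the cost of a solution, and a better neighbor (if there is one) can be computed in polynomial time.

A *descent problem* consists of a string $w^0\in\{0,1\}^n$ and Boolean circuits for a map $\sigma:\{0,1\}^n\to\{0,1\}^n$ and a nonnegative integer function $v$. We assume that $\sigma(w)=w$ unless $v(\sigma(w))<v(w)$, which a comparison circuit can enforce. We use two standard facts.

- Finding a fixed point of $\sigma$ is PLS-complete [5].
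- Finding the fixed point reached by iterating $\sigma$ from $w^0$ is PSPACE-hard [8].

## III Unit rescheduling method

A *$k$-unit move* changes the commitments of at most $k$ units. It is *improving* if the result is feasible and strictly cheaper. A feasible commitment is *$k$-stable* if it has no improving $k$-unit move. Every $k$-stable commitment is 1-stable.

**Generic unit rescheduling algorithm**

Data: A feasible commitment and an integer $k\ge1$.

Step 1: If the commitment is $k$-stable, stop.

Step 2: Make an improving $k$-unit move, selected by any rule, and go to Step 1. ■

The method of [13] is the variant with $k=1$ in which only decommitment is allowed and the selected unit takes its best such move.

### III.1 A linear encoding of descent

We first rewrite a descent problem so that each step is one of two linear maps.

**Lemma 1** Given $k$ and a descent problem of size $M$, one can construct in time polynomial in $k$ and $M$:

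- integer linear equations with zero-one solution set $\mathcal X\subseteq\{0,1\}^N$, where $N=O(kM^2)$;
- a point $X^0\in\mathcal X$ and integer matrices $L_0,L_1$;
- linear forms $\beta,V$ with nonnegative integer coefficients.

They have the following properties.

(i) All members of $\mathcal X$ have the same number $q$ of ones, and distinct members differ in more than $k$ coordinates.

(ii) For $X\in\mathcal X$, we have $\beta(X)\in\{0,1\}$ and $f(X):=L_{\beta(X)}X\in\mathcal X$.

(iii) Either $f(X)=X$, in which case $X$ is called *terminal*, or $V(f(X))\le V(X)-1$.

(iv) A fixed point of $\sigma$ can be read from any terminal $X$. Iterating $f$ from $X^0$ takes at least as many steps as iterating $\sigma$ from $w^0$, and yields the same fixed point.

**Proof.** Take one circuit that computes $\sigma(w)$, $v(w)$ and a flag indicating $\sigma(w)\ne w$. Call its inputs and gate outputs *cells*. A *literal* is a constant, a cell or a complemented cell. We may assume that the circuit has $M'=O(M)$ gates, each a half adder: from literals $a,b$ it produces two cells determined by $a+b=2\,\text{carry}+\text{sum}$.

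For $0\le j\le M'$, the *memory* of the pair $(w,j)$ consists of two lists. The first gives all cells on input $w$. The second gives all cells on input $\sigma(w)$, except that the outputs of gates after the $j$-th are set to zero. For fixed $j$, the possible memories are exactly the zero-one solutions of a system of linear equations.

Encode $(w,j)$ by setting $X_{jca}=1$ when memory cell $c$ has value $a$, and all other coordinates to zero. These vectors are described by the following equations.

- For each $j$, the sum $\tau_j=X_{jc0}+X_{jc1}$ is the same for all $c$, and $\sum_j\tau_j=1$.
- For each $j$, the memory equations hold with $X_{jc1}$ in place of cell $c$ and $\tau_j$ in place of the constant 1.

Repeat every coordinate $k+1$ times and equate the copies. This gives $\mathcal X$ and (i). Let $X^0$ encode $(w^0,0)$.

Let $f$ send $(w,j)$ to $(w,j+1)$ for $j<M'$. Let it send $(w,M')$ to $(\sigma(w),0)$ if $\sigma(w)\neq w$, and to itself otherwise. For $j<M'$ let $\beta$ be the first input $a$ of gate $j+1$ in the second list. For $j=M'$ let $\beta$ be the flag in the first list.

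The outputs of a gate are $(0,b)$ if $a=0$ and $(b,1-b)$ if $a=1$. So, once $j$ and $\beta$ are known, the new index is known and every new cell is a literal of the old memory. The product of $\tau_j$ with a literal is $0$, $\tau_j$ or a coordinate of $X$. Summing over $j$ shows that $\beta$ is linear in $X$, and that $f$ is linear for each value of $\beta$.

For the same reason $V=(M'+1)v(w)+M'-j$ is linear with nonnegative coefficients. Statements (iii) and (iv) follow from the definition of $f$. ■

### III.2 A switching problem

We next define an auxiliary minimization problem. A *state* consists of working bits $x$, guard bits $y\in\{0,1\}^{k+1}$, and one of nine modes. For a bit $z$ write $\bar z=1-z$, and let $d_z(y)$ be the number of guard bits different from $z$.

The working bits form two *sides*. Side $z\in\{0,1\}$ consists of three vectors $x^z,x^{z0},x^{z1}\in\{0,1\}^N$. It *stores* $X\in\mathcal X$ if

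$$x^z=X,\qquad x^{z1}=\beta(X)X,\qquad x^{z0}=(1-\beta(X))X.$$

Put $\phi^z=L_0x^{z0}+L_1x^{z1}$. If side $z$ stores $X$, then $\phi^z=f(X)$.

For $z,s\in\{0,1\}$, list the following integer affine *residuals* $E_1,E_2,\cdots$, in this order.

1. The residual $E_1=|x^{\bar z1}|-qs$.
2. The $2N$ *copy residuals* $x^{\bar z}_r-\phi^z_r$ and $x^{\bar z0}_r+x^{\bar z1}_r-\phi^z_r$, for $r=1,\cdots,N$.
3. The *hold residuals*. These are the residuals of the equations of $\mathcal X$ at $x^z$, the coordinates of $x^{z0}+x^{z1}-x^z$, the two expressions $|x^{z1}|-q\beta(x^z)$ and $\beta(\phi^z)-s$, and last of all $|x^z|+|x^{z0}|+|x^{z1}|-2q$.

The hold residuals vanish exactly when side $z$ stores some $X$ with $\beta(f(X))=s$. All residuals vanish exactly when, in addition, side $\bar z$ stores $f(X)$.

Let $x^\circ$ be the vector in which side 0 stores $X^0$ and side 1 is zero, and put $s_0=\beta(X^0)$. A fifth list, the *restart list*, is obtained from the list for $(1,s_0)$ by subtracting from each residual its value at $x^\circ$.

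Let the integer $A\ge1$ bound in absolute value all coefficients of these residuals and all their values on zero-one vectors. Let $V_{\max}$ be the sum of the coefficients of $V$, and set

$$\eta=(9A)^{2N+1},\quad B=(2N+1)\eta+k+2,\quad K=2B(V_{\max}+1),\quad H=K+2B.$$

Give residual $e$ the weight $\omega_e=(9A)^{e-1}$, multiplied by $2H$ if it is a hold residual. Denote the weighted sums $\sum_e\omega_eE_e$ of the five lists by $Y_{zs}$ and $Y_\circ$. Since $1/8+2/9<0.35$,

$$2A+\sum_{e'<e}A\omega_{e'}<0.35\,\omega_e\qquad(e\ge2). \tag{3}$$

There are four *copy modes* $(z,s)$, four *check modes* $(z,s)$, and a *restart mode*. The objective in these modes is, respectively,

$$F=|Y_{zs}+2A|+2BV(x^z)+\eta\,(|x^{0\bar s}|+|x^{1\bar s}|)+Hd_z(y), \tag{4}$$

$$F=H|Y_{zs}|+2BV(x^z)-B+d_{\bar z}(y), \tag{5}$$

$$F=\theta|Y_\circ+2A|+K+\eta\,(|x^{0\bar s_0}|+|x^{1\bar s_0}|)+d_0(y). \tag{6}$$

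Here $1/\theta$ is an integer large enough that the first term of (6) is at most 1.

In (4) and (6), let $Z$ denote the expression inside the first absolute value. By (3), $Z$ has the sign of the last nonzero residual if that residual has index at least 2. Otherwise $Z>0$.

The *direction* of a copy or restart state is "off" if $Z>0$ and "on" if $Z<0$. The direction of a check state is "on" if $z=0$ and "off" if $z=1$.

A copy state is *sound* if its hold residuals and $d_z(y)$ vanish. A check state is *sound* if all its residuals vanish. In a sound state, side $z$ stores some $X$, called the *current point*. A sound check state with a terminal current point is *final*. The *starting state* has $x=x^\circ$, $y=0$ and copy mode $(0,\beta(f(X^0)))$. It is sound.

### III.3 Convergence analysis

In a copy state, $|Z|<\eta$ if the hold residuals vanish, and $|Z|>H$ otherwise. In a check state, $Y_{zs}$ is a nonzero integer unless all residuals vanish. Hence

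$$\begin{array}{ll}
2BV(X)\le F<2BV(X)+B & \text{in a sound copy state},\\
2BV(X)-B\le F<2BV(X) & \text{in a sound check state},\\
K\le F<K+B & \text{in a restart state},\\
K+B\le F & \text{in every other state}.
\end{array} \tag{7}$$

In particular, the sound states are exactly those with $F<K$.

**Lemma 2** From any state that is not final, $F$ can be strictly decreased either by changing the mode or by flipping one bit in the direction of the state.

**Proof.** By (7), an unsound copy or check state is improved by changing to the restart mode.

Consider a sound copy state. Suppose first that its last nonzero residual $E_e$ is a copy residual, for coordinate $r$. If $E_e>0$, turn off a bit of side $\bar z$ that occurs in it. If $E_e<0$, then $\phi^z_r=1$ and those bits are off, and we turn on $x^{\bar z}_r$ or $x^{\bar zs}_r$, whichever occurs in $E_e$. In both cases $|E_e|$ falls by one and later residuals remain zero. By (3), $|Z|$ falls by at least $0.3\,\omega_e$. No other term of (4) rises, and the flip has the required direction.

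If only $E_1$ is nonzero, then $Z>0$ and some bit of $x^{\bar z\bar s}$ is on. Turning it off saves $\eta$ and raises $|Z|$ by less than $\eta$. If all residuals vanish, changing to check mode $(z,s)$ is an improvement by (7).

Consider a sound check state whose current point $X$ is not terminal. If $d_{\bar z}(y)>0$, flip a guard bit to $\bar z$. Otherwise change to copy mode $(\bar z,\beta(f(f(X))))$. The new state is sound with current point $f(X)$. Its value is less than $2B(V(X)-1)+B$, so it is better by (7).

Finally, consider a restart state. If side 1 is not zero, the last residual is positive. Turning off a bit of side 1 then decreases $F$ by (3). If side 1 is zero, the hold residuals vanish. The argument for copy states, with $X^0$ in place of $\phi^z$, then gives an improving flip unless $x=x^\circ$. At $x=x^\circ$ the direction is "off". Turn off a guard bit if one is on, and otherwise change mode to reach the starting state. ■

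**Lemma 3** Consider a sequence of states that begins at the starting state and along which $F$ never increases. Suppose each step changes at most $k$ bits, and changes the mode arbitrarily. Then every state is sound, and each step takes the current point $X$ to $X$ or $f(X)$.

**Proof.** Soundness follows from $F<K$. Let two consecutive states have sides $z,z'$ and current points $X,X'$. By Lemma 1(i), a side that stores a point in both states stores the same point. So $X'=X$ if $z'=z$.

Suppose $z'=\bar z$. The two states cannot both be copy states, since all $k+1$ guard bits would differ. If the first is a check state, its side $\bar z$ stores $f(X)$, and so $X'=f(X)$.

Otherwise the first is a copy state and the second is a check state, and so $X=f(X')$. If $X'\ne X$, then $V(X')\ge V(X)+1$, and by (7) $F$ has increased. Hence $X'=X$. ■

Say that a unit commitment instance, with a feasible starting commitment, *represents* the switching problem if there is a polynomial-time map from feasible commitments to states such that:

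(a) every 1-stable commitment is mapped to a final state;

(b) every sequence of improving $k$-unit moves from the starting commitment is mapped to a sequence as in Lemma 3.

**Lemma 4** Fix a horizon $T$ and a class of instances with convex piecewise linear costs. Suppose every switching problem is represented by an instance of this class that has $O(N)$ units and is constructible in polynomial time. Then the following hold in the class.

(i) For each fixed $k$, finding a $k$-stable commitment, given a feasible one, is PLS-complete.

(ii) For all $k,n\ge1$ there are an instance with $I=O(kn^2)$ units and data of length polynomial in $I$, and a feasible starting commitment, from which every sequence of improving $k$-unit moves needs at least $2^n$ moves to reach a 1-stable commitment.

(iii) For each fixed $k$, finding a $k$-stable commitment reachable from a given commitment by improving $k$-unit moves is PSPACE-hard.

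**Proof.** For fixed $T$ and $k$ there are polynomially many moves, each evaluated in polynomial time. So the problem in (i) belongs to PLS. By (a) and Lemma 1(iv), any solution yields a fixed point of $\sigma$. This proves (i).

By (b) and Lemma 3, a reachable solution yields the fixed point reached from $w^0$. This proves (iii).

For (ii), regard $w$ as an $n$-bit integer and take $\sigma(w)=\max(w-1,0)$, $v(w)=w$ and $w^0=2^n-1$. Then $M=O(n)$, and $f$ needs $(M'+1)2^n-1\ge 2^n$ steps to reach a terminal point. Each move accounts for at most one step. ■

From now on we multiply $F$ by $1/\theta$, so that all its coefficients are integers. In mode $m$ it has the form

$$F_m(x,y)=\theta_m\big|P^{z(m)}\!\cdot x-b_m\big|+\sum_{\nu=1}^4\gamma_{m\nu}\sum_{i\in\mathcal C_\nu}g_ix_i+h_m|y|+\kappa_m, \tag{8}$$

with $\theta_m\ge1$, $g_i\ge0$ and $z(m),\gamma_{m\nu}\in\{0,1\}$. The four *classes* $\mathcal C_\nu$ are the bits of $x^0$, of $x^1$, of $(x^{00},x^{10})$, and of $(x^{01},x^{11})$.

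Only two vectors $P^0,P^1$ occur, because $s$ and the restart shift affect only the constant terms of the residuals. All entries of $P^z$ are positive. Indeed, bits of side $\bar z$ occur in the residuals only with positive coefficients, and each bit of side $z$ occurs in the last residual, which dominates by (3).

## IV Linear costs on a fixed horizon

**Theorem 5** Statements (i)–(iii) of Lemma 4 hold for instances with $T=91$, linear fuel costs with nonnegative coefficients, and no startup costs.

**Proof.** We construct an instance whose cost is (8) plus a constant. Let $\Gamma$ be an integer exceeding $\max F-\min F$.

*The units.* There are three kinds.

- Each bit has a *bit unit*. It is initially off and free to start, with $t_i^{\rm on}=T$. A working bit has $p_i^{\min}=P_i^0$ and $p_i^{\max}=\rho P_i^1$, where $\rho=1+\max_iP^0_i$. A guard bit has output range $[0,1]$. Let $Q\geq1$ bound the total capacity of the bit units and all the numbers $\rho|b_m|$.
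- The *selector* has fixed output $4Q$, zero cost, $t^{\rm on}=9$ and $t^{\rm off}=T$. Initially it has been off for $T-1$ hours.
- *Base units* $l=0,\cdots,L$ have range $[0,8Q]$ and cost $\mu_lp$, where $\Gamma=\mu_0<\cdots<\mu_L$. Their initial conditions and minimum up times keep them on throughout.

Call the price interval $[\mu_{l-1},\mu_l]$ *step $l$*.

*The hours.* Hour 1 has demand $8QL+Q$. It is followed by nine *windows* of nine hours, one for each mode. Each window is followed by a *separator* hour with demand $Q$. We set $R_t=D_t$, which the base units always cover.

The selector cannot run in hour 1 or in a separator, and it cannot restart after a shutdown. So it runs in exactly one whole window, or never.

A window has hours of two types.

- A *crossing hour* for step $l$ has demand $8Ql+\alpha$, with $Q\le\alpha\le3Q$. We take $\alpha=2Q$ unless stated otherwise.
- A *landing hour* for step $l$ has demand $8Ql+4Q+b$, with $|b|\le Q$.

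The bit units produce between $0$ and $Q$ in total. With the selector off, the marginal price $\lambda_t$ therefore does not depend on them. It is $\mu_L$ in hour 1, $\mu_0$ in separators, and $\mu_l$ in either type of hour for step $l$. The dispatch cost is a constant minus the sum of $\pi_i(\lambda_t)$ over the on-line bit units.

Running the selector in a crossing hour lowers the price to $\mu_{l-1}$. Apart from a constant, this adds

$$\pi_i(\mu_l)-\pi_i(\mu_{l-1}) \tag{9}$$

for each on-line bit unit. This quantity is the integral of the unit's output over the step.

Running the selector in a landing hour puts the base load within $2Q$ of $8Ql$. We shall keep all $a_{i1}$ out of the interior of that step. The bit units then have a total output $p$ that is constant across the step. Apart from a constant, the added cost is

$$(\mu_l-\mu_{l-1})(p-b)^+. \tag{10}$$

*The prices.* Take $\Omega$ larger than all $\theta_m+|h_m|$ and all $g_i$. In increasing order of price, the steps form five groups.

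1. For each mode $m$, a *lower step* of width $\Omega-(1-z(m))\theta_m$. If $z(m)=0$, also a *landing step* of width $2\theta_m$.
2. For each class, an *idle step* immediately followed by an *active step*, both of width $\Omega$.
3. For each mode $m$, an *upper step* of width $\Omega-h_m-z(m)\theta_m/\rho$. If $z(m)=1$, also a *landing step* of width $2\theta_m/\rho$.
4. For each mode $m$, a *guard step* of width $\Omega+h_m$.
5. A *tuning step* $L-1$ of width $\Delta$, and the last step $L$. Their widths are chosen below.

For a working unit, put $a_{i1}$ at distance $g_i/(p_i^{\max}-p_i^{\min})$ below the top of the active step of its class. For a guard unit, put $a_{i1}$ at the boundary between groups 3 and 4.

Window $m$ has one landing hour, for the landing step of $m$, with $b=\rho^{z(m)}b_m$. Four of its crossing hours are for the lower, upper and guard steps of $m$ and for the tuning step. The other four are for the classes: class $\nu$ uses its active step if $\gamma_{m\nu}=1$ and its idle step otherwise.

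*The cost.* Call a feasible commitment *regular* if the selector runs and every bit unit is either always on or always off. Regular commitments correspond to states, and their one-unit moves correspond to bit flips and mode changes.

In mode $m$, (10) equals

$$\theta_m\big|P^{z(m)}\!\cdot x-b_m\big|+\theta_m\big(P^{z(m)}\!\cdot x-b_m\big). \tag{11}$$

A working unit produces $p_i^{\min}$ on the steps of group 1 and $p_i^{\max}$ on those of groups 3 to 5. The lower, upper and guard steps, together with the second term of (11), therefore add $\Omega p_i^{\min}+2\Omega p_i^{\max}$ to its coefficient. This amount does not depend on $m$.

Replacing an idle step by the corresponding active step raises (9) by $g_i$ for a unit in that class. It changes nothing for other units. A guard unit produces nothing below group 4, and its guard step contributes $\Omega+h_m$. The tuning step contributes the same amount in all modes.

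Thus the linear coefficient of each bit is the one required by (8), plus

$$e_i-\sum_{t=1}^T\pi_i(\lambda_t), \tag{12}$$

where $e_i$ does not depend on $m$, $a_{i0}$ or $\mu_L$.

Next we match the constants. In the tuning hour of window $m$, with offset $\alpha_m$, the selector changes the constant term by $-4Q\mu_{L-2}-\alpha_m\Delta$. Let $c_m$ be the constant contributed by the other eight hours, including that in (11). It does not depend on $\Delta$. Choose $\Delta>\max_m|c_m-\kappa_m|/Q$ and

$$\alpha_m=2Q+(c_m-\kappa_m)/\Delta.$$

The constant term in mode $m$ is now $\kappa_m$ plus a number common to all modes.

Finally, choose $a_{i0}$ so that (12) vanishes. Only hour 1 has price $\mu_L$, so this value of $a_{i0}$ grows with $\mu_L$ at rate $p_i^{\max}/T$. Take $\mu_L$ large enough that

$$a_{i0}>0\quad\text{and}\quad\pi_i(\mu_{L-1})\le-\Gamma\qquad\text{for every bit unit}. \tag{13}$$

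Every regular commitment now costs $F$ plus a fixed constant. There is a constant number of base units, and all the numbers chosen have polynomial length.

*Irregular commitments.* A bit unit that is neither always on nor always off starts after hour 1. In those hours the base units can replace its output at a price of at most $\mu_{L-1}$. By (13), turning it off altogether saves at least $\Gamma$. If the selector is idle, running it in any window also saves at least $\Gamma$, since all prices are at least $\Gamma$.

So an irregular commitment is not 1-stable. Repeating these moves shows that it costs more than every regular commitment. Starting from the regular commitment of the starting state, improving moves therefore visit only regular commitments, which gives (b). Lemma 2 gives (a), and Lemma 4 applies. ■

**Remark** Appending separator hours gives the theorem for every fixed $T\ge91$, including the weekly horizon tested in [13]. The lower bounds also persist for sufficiently small positive $a_{i2}$ and startup costs. Every saving used above is at least 1, and Lemma 3 allows ties, so raising the cost of each commitment by less than 1 preserves (a) and (b).

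## V A single hour

With one hour there are no windows, and everything must be expressed through one price. By (2), the dispatch cost is a maximum of affine functions of the commitment, indexed by price. We first show that such maxima are very expressive when the number of on-line units is nearly fixed.

A *ladder* consists of prices $\mu_0<\cdots<\mu_L$ and affine functions $A_0,\cdots,A_L$ of a zero-one vector $\xi$. Its *slopes* are the affine functions

$$G_l=\frac{A_l-A_{l-1}}{\mu_l-\mu_{l-1}}.$$

We require each $G_l-G_{l+1}$ to have nonnegative coefficients and a nonnegative constant term. The *value* of the ladder is $\max_lA_l(\xi)$.

**Lemma 6** Let $\Phi$ be defined on the vectors $\xi\in\{0,1\}^{I-1}$ with $|\xi|\in\{n_0,n_0+1\}$, where $1\le n_0\le I-2$. Suppose that $\Phi$ is a maximum of two given affine functions once $|\xi|$ and $c$ designated bits are fixed. Then there is a one-hour instance with $I$ units whose feasible commitments are exactly these vectors, with one further unit on. Its cost is $\Phi$ plus a constant. Its fuel costs are nonnegative, increasing, convex and piecewise linear, with at most $2^{c+2}$ pieces. For fixed $c$ it is constructible in polynomial time.

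**Proof.** Any two affine functions form a ladder. We build larger ladders by joining two, $(A_l)$ and $(B_l)$, according to an affine function $\chi$. The first is to apply when $\chi=1$ and $|\xi|=n_A$. The second is to apply when $\chi=0$ and $|\xi|=n_B$. Here $n_A-n_B\in\{0,1\}$.

Translate the prices so that the second ladder starts one unit above the end of the first. In either ladder, let $t_l$ be the distance from price $\mu_l$ to this gap. Replace the functions by

$$A_l'=A_l-(t_l+\tfrac12)\Lambda(1-\chi)-t_l\Lambda'(|\xi|-n_A),$$

$$B_l'=B_l-(t_l+\tfrac12)\Lambda\chi-t_l\Lambda'(|\xi|-n_B).$$

The slopes below, across and above the gap increase, respectively, by

$$\Lambda(1-\chi)+\Lambda'(|\xi|-n_A),\qquad\Lambda(\tfrac12-\chi),\qquad-\Lambda\chi-\Lambda'(|\xi|-n_B). \tag{14}$$

Differences of consecutive slopes are unchanged within each part. At the two ends of the gap they increase by $\Lambda/2+\Lambda'(|\xi|-n_A)$ and $\Lambda/2+\Lambda'(|\xi|-n_B)$. Choose $\Lambda'>0$ to make their coefficients nonnegative, and then $\Lambda\ge\Lambda'$ to make their constant terms nonnegative. The result is a ladder.

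When $\chi=1$ and $|\xi|=n_A$, we have $A_l'=A_l$ and $B_l'\le B_l-\Lambda/2$. When $\chi=0$ and $|\xi|=n_B$, we have $B_l'=B_l$ and $A_l'\le A_l-\Lambda/2$. For large $\Lambda$ the joined ladder therefore has the required value in both cases.

For each of the two values of $|\xi|$, join along the designated bits in turn, with $n_A=n_B$. Then join the two results with $\chi=|\xi|-n_0$, $n_A=n_0+1$ and $n_B=n_0$. We obtain a ladder of $2^{c+2}$ functions with value $\Phi$. Write its slopes as

$$G_l(\xi)=r_l-\sum_is_{li}\xi_i.$$

By the ladder condition, $s_{li}$ is nondecreasing and $r_l$ is nonincreasing in $l$. By (14), as $\Lambda$ grows in the last join, $s_{li}/\Lambda\to1$ and $r_l/\Lambda$ tends to $n_0+1$, $n_0+\frac12$ or $n_0$. Take $\Lambda$ large enough that

$$|s_{li}-\Lambda|<\Lambda/(4I),\qquad 0<r_l<D:=(n_0+\tfrac32)\Lambda. \tag{15}$$

Give unit $i$ the range $[s_{1i},s_{Li}]$ and marginal cost $\mu_l$ on $[s_{li},s_{l+1,i}]$. Let $C_i(s_{1i})$ be $\mu_0s_{1i}$ plus the coefficient of $\xi_i$ in $A_0$. Translating all prices upward makes these costs positive and increasing.

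The further unit has range $[0,2I\Lambda]$ and zero cost at zero output. Its marginal costs are $\mu_0,\cdots,\mu_L$, with breakpoints $D-r_1\le\cdots\le D-r_L$. No up or down time constraint binds.

Let the demand be $D$ and the spinning requirement be $2I\Lambda+(n_0-\frac12)\Lambda$. By (15), the spinning constraint holds exactly when the further unit is on and $|\xi|\ge n_0$. The demand can then be met exactly when $|\xi|\le n_0+1$.

For such $\xi$, the function maximized in (2) increases below $\mu_0$ and decreases above $\mu_L$. It has slope $G_l(\xi)$ between $\mu_{l-1}$ and $\mu_l$. At $\mu_0$ it equals $A_0(\xi)$ plus a constant. Its maximum is therefore $\Phi(\xi)$ plus that constant.

For fixed $c$ there is a constant number of joins, so all numbers have polynomial length. ■

**Theorem 7** There is an absolute constant $s^*$ such that statements (i)–(iii) of Lemma 4 hold for instances with $T=1$, no startup costs, no binding up or down time constraints, and increasing convex piecewise linear fuel costs with at most $s^*$ pieces.

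**Proof.** Two matters must be arranged. A mode change must become a single flip. Also, the commitments of Lemma 6 allow a flip in only one direction at a time.

*Encoding the mode.* Use one control bit for each mode. For each ordered pair $m\ne m'$, use two further control bits, called *route bits*, with resting values 0 and 1. This makes $c=153$ control bits. In the *home word* of mode $m$, the only mode bit that is on is $m$, and all route bits are at rest. Give this word label $m$ and rank 0.

Each route bit for $(m,m')$ defines a path between the two home words: flip the route bit, turn on $m'$, turn off $m$, and restore the route bit. Give the three interior words label $m'$ and ranks $3,2,1$. Different paths have disjoint interiors.

Label the remaining words one at a time. Give an unlabelled word the label of an already labelled neighbor, and that neighbor's rank plus one. The resulting fixed table has two properties.

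- A word of positive rank has a designated neighbor with the same label and rank one less.
- From a word of rank 0, every other label can be reached by one flip, in whichever direction is prescribed.

A control word and the bits $x,y$ now specify a state, whose mode is the label of the word.

*Choosing the direction.* Let $n'$ be the total number of working, guard and control bits. Add $n'+3$ dummy bits and put $n_0=n'+1$. Every vector $\xi$ with $|\xi|\in\{n_0,n_0+1\}$ has both a dummy that is on and a dummy that is off.

Write $+1$ for "off" and $-1$ for "on". The feasible direction of a flip is $\varepsilon=+1$ if $|\xi|=n_0+1$, and $\varepsilon=-1$ if $|\xi|=n_0$. Let $\delta$ be the direction of the designated control flip if the rank is positive, and the direction of the state otherwise. Define

$$\Phi=C F+3\,\mathrm{rank}-\varepsilon\delta, \tag{16}$$

where $C$ is three times the largest rank, plus 3.

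For a fixed control word and fixed $\varepsilon$, the function $\Phi$ is a maximum of two affine functions. This is clear from (8) when $\delta$ is constant. Otherwise $\delta$ is the sign of the nonzero integer $Z$, and

$$C\theta_m|Z|-\varepsilon\delta=|C\theta_mZ-\varepsilon|.$$

Lemma 6 thus realizes $\Phi$, with $s^*=2^{c+2}$.

To verify (a), consider any feasible commitment.

- If $\varepsilon\ne\delta$, flipping a dummy lowers $\Phi$ by 2.
- If $\varepsilon=\delta$ and the rank is positive, the designated control flip is feasible. It lowers $\Phi$ by at least 1.
- If $\varepsilon=\delta$, the rank is zero and the state is not final, the move of Lemma 2 can be made by one feasible flip. It lowers $CF$ by at least $C$, and raises the other terms of (16) by less than $C$.

So every 1-stable commitment specifies a final state.

For (b), start from any feasible commitment that specifies the starting state. A $k$-unit move changes at most $k$ bits. By the choice of $C$, a move that lowers $\Phi$ cannot raise the integer $F$. Lemma 4 now applies. ■

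## VI Discussion

### VI.1 Starting with all units on-line

The exponential bound concerns a prescribed starting schedule, as when rescheduling is used for post-processing. It cannot hold for all sequences of moves from the commitment with every unit on. The reason is the substitution property that also underlies the iteration bound of [13]. We derive it by the usual lattice argument [11].

**Proposition 8** Suppose fuel costs are convex and the commitment with all units always on is feasible. From it, any optimal commitment can be reached by at most $I$ feasible one-unit decommitments, none of which raises the cost.

**Proof.** Let $J\subseteq J'$ and $j\notin J'$. Whenever the four dispatches are feasible,

$$edp(J'\cup\{j\},t)-edp(J',t)\ \ge\ edp(J\cup\{j\},t)-edp(J,t). \tag{17}$$

To see this, take maximizing prices in (2) for $J'$ and for $J\cup\{j\}$. Use the larger as a trial price for $J$ and the smaller as a trial price for $J'\cup\{j\}$. Since every $\pi_i$ is nondecreasing, (17) follows.

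Now give the units their optimal schedules one after another. Each intermediate commitment lies between two feasible ones and obeys the unit constraints, so it is feasible. By (17), the saving at unit $j$ is at least what it would be if all other units already had their optimal schedules. That saving is nonnegative by optimality. ■

The proposition does not say how to find these moves. Statement (i) of Lemma 4 applies to every algorithm, wherever it starts.

### VI.2 Limits of the results

Large numbers are necessary for results of this kind. If all schedule costs are polynomially bounded integers, every improving sequence is short. For the same reason, a method that ignores savings below a fixed fraction of the starting cost stops quickly. Our theorems concern exact stability in the worst case, and do not predict running times on typical data.

We have not tried to minimize the constants $91$ and $s^*$. The shortest horizon at which linear or quadratic costs give PLS-completeness remains open.

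## VII Conclusions

Decommitment alone stops within $I$ iterations. When recommitment is allowed, finding a schedule that no single unit can improve is PLS-complete. This holds for 91 hours with linear costs, and for one hour with convex piecewise linear costs of boundedly many pieces. Unless every problem in PLS can be solved in polynomial time, no polynomial algorithm always finds such a schedule.

Without any complexity assumption, there are starting schedules from which every selection rule needs $2^{\Omega(\sqrt{I/k})}$ iterations when $k$ units are revised at a time. The iteration bound of [13] thus depends on its restriction to decommitment, and a fixed horizon cannot take the place of that restriction.
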